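# A perturbation bound and condition numbers for scaled total least squares problems without the Golub–Van Loan condition

Claude

*Autonomous unpublished manuscript*

**Abstract** The sensitivity of the scaled total least squares (STLS) solution of a real overdetermined system $Ax\approx b$ is usually analyzed for small perturbations and under the Golub–Van Loan condition. In this paper we remove both restrictions. We consider the core problem solution, which exists for all data. We prove that the solutions of any two problems with the same size and scaling parameter differ by at most $\sqrt2$ times the Frobenius distance of the scaled data times the larger of the condition numbers of the two core problems. The constant $\sqrt2$ is optimal for two or more unknowns. We then determine the exact normwise condition number of every STLS problem under perturbations that preserve the core dimension, and show that it depends on the core problem alone. For inconsistent systems and the same perturbations, we also bound the mixed and componentwise condition numbers. These bounds are exact when the data have no zero entries.

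**Keywords** Scaled total least squares · Nongeneric problem · Core problem · Condition number · Perturbation bound

**Mathematics Subject Classifications** 65F20 · 65F35

## 1 Introduction

An overdetermined system $Ax\approx b$ with errors on both sides can be made consistent by correcting $A$ and $b$ together. For $A\in\mathbb R^{m\times n}$ ($m>n$), $b\in\mathbb R^m$ and $\lambda>0$, the scaled total least squares (STLS) problem of Paige and Strakoš [14] is

$$\min\|[F\ \ f]\|_F\quad\text{subject to}\quad(A+F)\lambda x=\lambda b-f.\tag{1.1}$$

The choice $\lambda=1$ gives total least squares (TLS). Let $\hat\sigma_n$ and $\sigma_{n+1}$ be the smallest singular values of $A$ and $C=[A\ \ \lambda b]$. The Golub–Van Loan condition $\hat\sigma_n>\sigma_{n+1}$ guarantees a unique solution [6]. When it fails, one takes the minimum norm solution or, if no solution exists, the nongeneric solution of Van Huffel and Vandewalle [17]. In all three cases the vector $x$ is obtained by solving the core problem of Paige and Strakoš [15].

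Zhou, Lin, Wei and Qiao [22, Theorem 3.1] showed that if $\hat\sigma_n>\sigma_{n+1}>0$, then a perturbation $E=[\Delta_A\ \ \lambda\Delta_b]$ of $C$ changes the solution by

$$\|\Delta_x\|_2\le\|M+N\|_2\|E\|_F+\mathcal O(\|E\|_F^2),\tag{1.2}$$

where $M$ and $N$ are explicit matrices built from Kronecker products. They also estimated the mixed and componentwise condition numbers, and asked for an extension to problems with more than one solution.

The coefficient in (1.2) is the exact absolute condition number [10]. Formulas for it without Kronecker products are given in [1, 8, 18], and componentwise refinements in [2]. These works keep the Golub–Van Loan condition. Condition numbers are also known for truncated TLS solutions with a fixed truncation level [7, 13] and for minimum norm solutions [12]. All of these are first order results. The finite perturbation bounds in [3, 6, 21] require the perturbation to be smaller than a gap between singular values.

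Our main result, Theorem 3.1, replaces (1.2) by

$$\|\Delta_x\|_2\le\sqrt2\,\max\{\kappa,\tilde\kappa\}\,\|E\|_F\qquad\text{for all }C\text{ and all }E.\tag{1.3}$$

Here $\kappa$ and $\tilde\kappa$ are the condition numbers of the core problems of $C$ and $C+E$. They are always finite. Whenever (1.2) applies, we have $\kappa\le\|M+N\|_2$. Equality holds for almost all data, but the ratio can be arbitrarily small. The constant $\sqrt2$ is optimal for $n\ge2$, and it can be replaced by $1+\mathcal O(\|E\|_F)$ when $\tilde\kappa$ stays bounded.

The form of (1.3) is modeled on the bounds of Wedin [20] and Meng and Zheng [11] for pseudoinverses of matrices of arbitrary ranks. As in those bounds, the perturbed problem has to appear on the right, because the solution is not a continuous function of the data. To our knowledge no such bound was available for TLS. From Theorem 3.1 we obtain exact normwise condition numbers of minimum norm and nongeneric solutions under two natural classes of perturbations.

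We use the following notation. The Euclidean norm is $\|\cdot\|$. The coordinate vectors are $e_l$, and $e=e_{n+1}$. Absolute values and inequalities of matrices are entrywise, and $\langle X,Y\rangle=\operatorname{tr}(X^TY)$. A tilde marks a quantity belonging to $\tilde C=C+E$, and $\Delta_x=\tilde x-x$.

Section 2 defines $x$ and $\kappa$ and collects three lemmas. Section 3 proves (1.3). Sections 4 and 5 treat the normwise and componentwise condition numbers. Examples, including the one that proves optimality, are in Section 6, and Section 7 concludes.

## 2 Preliminaries

Let $\sigma_1\ge\dots\ge\sigma_{n+1}$ be the singular values of $C$, and let $P_\tau$ be the orthogonal projector onto the right singular subspace of the singular value $\tau$. We call $\tau$ *active* if $P_\tau e\ne0$. Denote the distinct active values by $s_0<s_1<\dots<s_k$, and put

$$\alpha_i=\|P_{s_i}e\|,\qquad v_i=P_{s_i}e/\alpha_i,\qquad0\le i\le k.$$

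Complete these vectors to a singular value decomposition $C=\sum_{i=0}^ns_iu_iv_i^T$. The values $s_i$ with $i>k$ are not ordered and may repeat active values. Then

$$e=\sum_{i=0}^k\alpha_iv_i,\qquad e^Tv_i=0\quad(i>k).$$

The space $\mathcal K=\operatorname{span}\{v_0,\dots,v_k\}$ is the Krylov space of $G=C^TC$ generated by $e$. We write $\Pi$ for the orthogonal projector onto $\mathcal K$. The *STLS solution* $x$ is defined by

$$z=\begin{bmatrix}-\lambda x\\1\end{bmatrix}=\rho\,v_0,\qquad\rho=\frac1{\alpha_0}=\sqrt{1+\lambda^2\|x\|^2}.\tag{2.1}$$

This is the solution described in Section 1, and the *core dimension* $k$ is the number of unknowns of the core problem [15, 17]. Our proofs use only (2.1).

We have $\hat\sigma_n=\sigma_{n+1}$ exactly when some right singular vector for $\sigma_{n+1}$ is orthogonal to $e$. Hence the Golub–Van Loan condition holds if and only if $s_i>s_0$ for all $i\ge1$. Also, $s_0>0$ if and only if $b$ is not in the range of $A$.

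For $\tau,\tau'\ge0$ define

$$d(\tau,\tau')=\frac{|\tau^2-\tau'^2|}{\sqrt{\tau^2+\tau'^2}},\qquad d(0,0)=0.$$

This function is continuous, and $|\tau-\tau'|\le d(\tau,\tau')\le\sqrt2|\tau-\tau'|$. It is the scalar form of Le Cam's distance between $\tau^2$ and $\tau'^2$, whose metric property is known [9]. We include a proof.

**Lemma 2.1** *The function $d$ is a metric on $[0,\infty)$. If $\tau_1\le\tau_2\le\tau_3$, then*

$$d(\tau_1,\tau_2)^2+d(\tau_2,\tau_3)^2\le d(\tau_1,\tau_3)^2.\tag{2.2}$$

*Proof* We may assume that the squares $X,Y,Z$ of $\tau_1,\tau_2,\tau_3$ are distinct. Both $\frac{Y-X}{Y+X}$ and $\frac{Z-Y}{Z+Y}$ are at most $\frac{Z-X}{Z+X}$. Multiplying by $Y-X$ and $Z-Y$, respectively, and adding gives (2.2).

The mean of $X+Y$ and $Y+Z$ with weights $\frac{Y-X}{Z-X}$ and $\frac{Z-Y}{Z-X}$ is $X+Z$. Convexity of $t^{-1/2}$ therefore gives $d(\tau_1,\tau_3)\le d(\tau_1,\tau_2)+d(\tau_2,\tau_3)$. The other two triangle inequalities follow from (2.2). □

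**Definition 2.1** Let $d_i=d(s_i,s_0)$ and $D=\sum_{i=0}^nd_iv_iv_i^T$. The *core condition number* of $C$ is

$$\kappa=\frac{\rho}{\lambda\delta},\qquad\delta=\min\{\|Dw\|:\ w\in\mathcal K,\ e^Tw=0,\ \|w\|=1\}.\tag{2.3}$$

If $k=0$, then $x=0$, and we set $\delta=\infty$ and $\kappa=0$.

This is a variational form of the formula of Jia and Li [8, Theorem 3], applied to the core problem. Let $k\ge1$. Then $\delta>0$ because $e^Tv_0\ne0$, and the test vector $\alpha_1v_0-\alpha_0v_1$ shows that $\delta<d_1$. By the Lagrange multiplier rule (cf. [5]), the coordinates of a minimizer are proportional to $\alpha_i/(d_i^2-\delta^2)$. Thus $\delta$ is the unique root in $(0,d_1)$ of

$$\sum_{i=1}^k\frac{\alpha_i^2}{d_i^2-\delta^2}=\frac{\alpha_0^2}{\delta^2}.\tag{2.4}$$

So $\kappa$ is available from the singular value decomposition that yields $x$.

The next lemma is the reason why singular values outside the core do not enter (1.3). It is uniform in $\tau$, even at $\tau=s_0$.

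**Lemma 2.2** *If $e^Tw=0$, then for every $\tau\ge0$,*

$$(v_0^Tw)^2\le\delta^{-2}\sum_{i=0}^kd(\tau,s_i)^2(v_i^Tw)^2.$$

*Proof* Put $w_i=v_i^Tw$ and $t=d(\tau,s_0)$. If $k=0$ then $w_0=0$, and if $t\ge\delta$ the term $i=0$ suffices. Let $k\ge1$ and $t<\delta$. The identity

$$\delta^2(d_i-t)^2-(\delta^2-t^2)(d_i^2-\delta^2)=(\delta^2-td_i)^2$$

and (2.4) give

$$(\delta^2-t^2)\sum_{i=1}^k\frac{\alpha_i^2}{(d_i-t)^2}\le\delta^2\sum_{i=1}^k\frac{\alpha_i^2}{d_i^2-\delta^2}=\alpha_0^2.$$

Since $\alpha_0w_0=-\sum_{i=1}^k\alpha_iw_i$, the Cauchy–Schwarz inequality yields

$$(\delta^2-t^2)w_0^2\le\sum_{i=1}^k(d_i-t)^2w_i^2.$$

Finally, $0<d_i-t\le d(\tau,s_i)$ by Lemma 2.1. □

The last lemma uses the standard argument behind the $\sin\Theta$ theorems [19].

**Lemma 2.3** *Let $t_{ij}=d(s_i,\tilde s_j)^2(v_i^T\tilde v_j)^2$. Then $T:=\sum_{i,j=0}^nt_{ij}\le2\|E\|_F^2$.*

*Proof* From $\tilde G-G=C^TE+E^T\tilde C$ we get

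$$(\tilde s_j^2-s_i^2)\,v_i^T\tilde v_j=s_i\,u_i^TE\tilde v_j+\tilde s_j\,\tilde u_j^TEv_i.$$

Hence $t_{ij}\le(u_i^TE\tilde v_j)^2+(\tilde u_j^TEv_i)^2$. Now sum over $i$ and $j$. □

## 3 Perturbation bound

We first isolate a scalar inequality.

**Lemma 3.1** *Let $0<r<1$, $q\in\mathbb R$, $\gamma\ge0$ and $\beta^2=q^2+\gamma\le1/3$. With $\xi=1-q/r$,*

$$\frac{\beta^2(1/r-q)^2}{1-r^2}+(\xi-\gamma)^2\ge\big((r-q)^2+\gamma\big)(1+\gamma+\beta^2).$$

*Proof* Put $\eta=1-r^2$. Then $q=r(1-\xi)$, $(r-q)^2=r^2\xi^2$, and

$$(1/r-q)^2/\eta=\xi^2/\eta+1/r^2-(1-\xi)^2.$$

After substituting $\gamma=\beta^2-q^2$, the left side minus the right side becomes

$$\Phi=\beta^2\Big[\xi^2\Big(\frac1\eta-1-2r^2\Big)+\frac1{r^2}-2-\beta^2\Big]+\eta\xi^2+q^2(1+\beta^2+2\xi+r^2\xi^2).$$

Since $q^2\le\beta^2\le1/3$, we have

$$\eta\xi^2\ge3\beta^2\eta\xi^2,\qquad q^2(1+\beta^2)\ge4\beta^2r^2(1-\xi)^2,\qquad\xi q^2\ge\beta^2\min\{\xi,0\}.$$

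Moreover $1/\eta-1-2r^2+3\eta=1/\eta+5\eta-3\ge1/(2\eta)$, because $1/(2\eta)+5\eta\ge\sqrt{10}$. Therefore $\Phi\ge\beta^2\Psi$, where

$$\Psi=\frac{\xi^2}{2\eta}+4r^2(1-\xi)^2+\frac1{r^2}-\frac73+2\min\{\xi,0\}.$$

If $\xi\ge0$, we use $\xi^2/(2\eta)\ge2\xi-2\eta$ and $4r^2(1-\xi)^2\ge2(1-\xi)-1/(4r^2)$ to get

$$\Psi\ge2r^2+\frac3{4r^2}-\frac73\ge\sqrt6-\frac73>0.$$

If $\xi<0$, then $q^2\le1/3$ gives $1/r^2\ge3(1-\xi)^2\ge3-6\xi$, so $\Psi\ge2/3-4\xi>0$. □

We can now prove the main result.

**Theorem 3.1** *Let $m>n$ and $\lambda>0$. Let $C=[A\ \ \lambda b]$ and $\tilde C=C+E$ be arbitrary real $m\times(n+1)$ matrices, and put $\omega=\max\{\kappa,\tilde\kappa\}\|E\|_F$. Then the solutions (2.1) satisfy*

$$\|\Delta_x\|\le\sqrt2\,\omega\tag{3.1}$$

*and*

$$\Big(1-\frac{3\lambda\omega}{\min\{\rho,\tilde\rho\}}\Big)\|\Delta_x\|\le\omega.\tag{3.2}$$

*For every $m>n\ge2$ and every $\lambda$, the constant $\sqrt2$ is the smallest possible.*

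*Proof* Optimality is shown in Example 1 of Section 6. If $\kappa=\tilde\kappa=0$, then $x=\tilde x=0$, so we exclude this case. By symmetry we may assume $\tilde s_0\le s_0$. Multiplying $C$ and $\tilde C$ by a common positive number changes neither the solutions nor $\omega$. We may therefore assume $\lambda\max\{\kappa,\tilde\kappa\}=\tilde\rho$, which gives

$$\tilde\delta\ge1,\qquad\delta\ge r:=\rho/\tilde\rho.\tag{3.3}$$

Put

$$y=(\tilde z-z)/\tilde\rho=\tilde v_0-rv_0,\qquad\epsilon=\|E\|_F=\lambda\omega/\tilde\rho.$$

Then $e^Ty=0$ and $\|y\|=\lambda\|\Delta_x\|/\tilde\rho$. By Lemma 2.3, (3.1) will follow from

$$\|y\|^2\le T.\tag{3.4}$$

*Step 1: four partial sums of $T$.* Let $a=\|\Pi y\|$, $c=\|y-\Pi y\|$, $\tilde a=\|\tilde\Pi y\|$ and $\tilde c=\|y-\tilde\Pi y\|$. Then

$$\|y\|^2=a^2+c^2=\tilde a^2+\tilde c^2.$$

Both $\Pi y$ and $\tilde\Pi y$ are orthogonal to $e$, since $e\in\mathcal K\cap\tilde{\mathcal K}$. Write

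$$q_i=v_i^T\tilde v_0,\qquad\theta_i=d(s_i,\tilde s_0),\qquad\beta=\|\Pi\tilde v_0\|.$$

For each $i>k$, apply Lemma 2.2 to $\tilde C$ with $w=v_i$ and $\tau=s_i$. For each $j>\tilde k$, apply it to $C$ with $w=\tilde v_j$ and $\tau=\tilde s_j$. By (3.3),

$$S_1:=\sum_{i>k}\sum_{j\le\tilde k}t_{ij}\ge\sum_{i>k}q_i^2=c^2,\qquad S_2:=\sum_{i\le k}\sum_{j>\tilde k}t_{ij}\ge r^2\sum_{j>\tilde k}(v_0^T\tilde v_j)^2=\tilde c^2.\tag{3.5}$$

For $i\le k$ we have $\tilde s_0\le s_0\le s_i$, so $\theta_i^2\ge d_i^2+\theta_0^2$ by (2.2). Since $Dv_0=0$, (2.3) and (3.3) give

$$S_3:=\sum_{i\le k}t_{i0}=\sum_{i\le k}\theta_i^2q_i^2\ge\|D\Pi y\|^2+\theta_0^2\beta^2\ge r^2a^2+\theta_0^2\beta^2.\tag{3.6}$$

Finally, let $S_4=\sum_{j=1}^{\tilde k}t_{0j}$. We have

$$\tilde a^2\le\|\tilde D\tilde\Pi y\|^2=r^2\sum_{j=1}^{\tilde k}\tilde d_j^2(v_0^T\tilde v_j)^2,$$

and $1\le\tilde d_j\le d(s_0,\tilde s_j)+\theta_0$ for $1\le j\le\tilde k$. Minkowski's inequality and the bound $d(s_0,\tilde s_j)\ge(1-\theta_0)\tilde d_j$ give, respectively,

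$$\tilde a/r\le\sqrt{S_4}+\theta_0,\qquad(1-\theta_0)\tilde a/r\le\sqrt{S_4}.\tag{3.7}$$

The four index sets are disjoint, so $T\ge S_1+S_2+S_3+S_4$.

*Step 2: proof of (3.4) when $r\ge1$ or $\beta^2\ge1/3$.* If $r\ge1$, then $T\ge S_1+S_3\ge c^2+a^2$.

Let $\beta^2\ge1/3$. By (3.7) and the Cauchy–Schwarz inequality, $\tilde a^2/r^2\le4(S_4+\theta_0^2/3)$. Hence

$$T\ge c^2+\tilde c^2+r^2a^2+\frac{\tilde a^2}{4r^2}\ge c^2+\tilde c^2+a\tilde a\ge c^2+\tilde c^2+\min\{a,\tilde a\}^2\ge\|y\|^2.$$

*Step 3: proof of (3.4) when $r<1$ and $\beta^2<1/3$.* Let $R=\sum_{i\le k}\sum_{j=0}^nt_{ij}$. Since $T\ge S_1+R$, it is enough to show that $R\ge a^2$. Define

$$g=\tilde\rho\sum_{j=1}^{\tilde k}\frac{\tilde\alpha_j}{\tilde d_j}\tilde v_j,\qquad W=\tilde D-\sum_{i=0}^n\theta_iv_iv_i^T.$$

Then $g^T\tilde v_0=0$ and $\tilde Dg=\tilde\rho e-\tilde v_0$. By (2.4), $\|g\|\le1/\tilde\delta\le1$. Also,

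$$v_i^TW\tilde v_j=\big(d(\tilde s_j,\tilde s_0)-d(s_i,\tilde s_0)\big)v_i^T\tilde v_j,$$

so $(v_i^TW\tilde v_j)^2\le t_{ij}$ by the triangle inequality. Put $g_i=v_i^Tg$ and $f_i=v_i^TWg$. Bessel's inequality for the orthogonal vectors $\tilde v_0$ and $g$, followed by (3.6), gives

$$R\ge\sum_{i\le k}\|Wv_i\|^2\ge\sum_{i\le k}(\theta_i^2q_i^2+f_i^2)\ge r^2a^2+\theta_0^2\beta^2+f_0^2.\tag{3.8}$$

From the formula for $\tilde Dg$,

$$\theta_ig_i+f_i=\tilde\rho\alpha_i-q_i,\qquad0\le i\le k.\tag{3.9}$$

Let $\gamma=\sum_{i=1}^kq_i^2$ and $\xi=1-q_0/r$. Then $\beta^2=q_0^2+\gamma$ and $a^2=(r-q_0)^2+\gamma$.

Suppose that $R<a^2$. For $i=0$ the right side of (3.9) is $1/r-q_0$. The Cauchy–Schwarz inequality and (3.8) give

$$\beta^2(1/r-q_0)^2\le(g_0^2+\beta^2)(\theta_0^2\beta^2+f_0^2)\le(g_0^2+\beta^2)(1-r^2)R.\tag{3.10}$$

Next multiply (3.9) by $q_i$ and sum over $1\le i\le k$. Since $\tilde\rho\sum_{i=0}^k\alpha_iq_i=e^T\tilde z=1$, we obtain

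$$\xi-\gamma=\sum_{i=1}^k(g_i\,\theta_iq_i+q_if_i).$$

Using the Cauchy–Schwarz inequality and (3.8) again,

$$(\xi-\gamma)^2\le(1-g_0^2+\gamma)R.\tag{3.11}$$

Divide (3.10) by $1-r^2$ and add (3.11). The result is

$$\frac{\beta^2(1/r-q_0)^2}{1-r^2}+(\xi-\gamma)^2\le(1+\gamma+\beta^2)R<(1+\gamma+\beta^2)a^2,$$

which contradicts Lemma 3.1. This proves (3.4), and hence (3.1).

*Step 4: proof of (3.2).* It suffices to show that $(1-3\epsilon)\|y\|\le\epsilon$. We know that $\|y\|\le\sqrt2\epsilon$, which settles the case $\epsilon>1/10$.

Let $\epsilon\le1/10$. Then $|1-r|\le\|y\|\le\sqrt2\epsilon$ and $q_0^2\ge1-\|y\|^2\ge49/50$. From $\theta_0^2q_0^2=t_{00}\le2\epsilon^2$ we get $\theta_0\le10\epsilon/7$. Consequently both $r$ and $(1-\theta_0)/r$ are at least $1-3\epsilon$. By (3.5)–(3.7),

$$2\epsilon^2\ge T\ge c^2+\tilde c^2+(1-3\epsilon)^2(a^2+\tilde a^2)\ge2(1-3\epsilon)^2\|y\|^2.\qquad□$$

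## 4 Normwise condition numbers

A rank deficient least squares problem is usually studied under perturbations that preserve the rank. There are two natural analogues for the STLS problem. Let $p$ be the number of singular values of $C$ above $s_0$, counted with multiplicity. The *type* of $C$ is the pair consisting of $p$ and the multiplicity of $s_0$. Put

$$\mathcal C=\{\tilde C:\tilde k=k\},\qquad\mathcal T=\{\tilde C:\tilde C\text{ has the same type as }C\}.$$

The Golub–Van Loan condition describes the type $(n,1)$. The case $\hat\sigma_p>\sigma_{p+1}=\dots=\sigma_{n+1}$ raised in [22], where $\hat\sigma_p$ is the $p$th singular value of $A$, has type $(p,n+1-p)$.

**Definition 4.1** The absolute normwise condition number at $C$ for a class $\mathcal S$ of perturbed data is

$$\operatorname{cond}(\mathcal S)=\lim_{\epsilon\to0}\ \sup\Big\{\frac{\|\Delta_x\|}{\|E\|_F}:\ C+E\in\mathcal S,\ 0<\|E\|_F\le\epsilon\Big\}.$$

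For $x\ne0$, multiplication by $\|C\|_F/\|x\|$ gives the relative version used in [22].

**Theorem 4.1** *For every $C$ the following statements hold.*

(a) $\operatorname{cond}(\mathcal C)=\kappa$.

(b) $\displaystyle\operatorname{cond}(\mathcal T)=\max\Big\{\kappa,\ \frac{\rho}{\lambda\,d(\sigma_p,s_0)}\Big\}$*, where the second term is omitted if $p=0$.*

(c) *If the Golub–Van Loan condition holds, the condition number for unrestricted perturbations equals $\operatorname{cond}(\mathcal T)$. Otherwise $x$ is discontinuous at $C$.*

*Proof* *Upper bounds.* By (3.2), it suffices to bound $\limsup\tilde\kappa$ as $\tilde C\to C$ within each class.

For an active value $s_i$, the projector belonging to the cluster of singular values of $\tilde C$ near $s_i$ converges to $P_{s_i}$. So each of these $k+1$ clusters contains an active value of $\tilde C$, and $\tilde k\ge k$ near $C$. If $\tilde k=k$, each cluster contains exactly one, and there are no others. Then $\tilde s_i\to s_i$, $\tilde\alpha_i\to\alpha_i$ and $\tilde v_i\to v_i$ for $i\le k$. Hence $\tilde\kappa\to\kappa$ in $\mathcal C$.

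In $\mathcal T$ we have $\tilde s_0\to s_0$ and $\tilde P_{\tilde s_0}\to P_{s_0}$. Thus $\tilde v_0\to v_0$, $\tilde\rho\to\rho$ and $\tilde D\to D$. If $p=0$, then $x=\tilde x=0$. Otherwise let

$$\mathcal I=\{i:s_i>s_0\},\qquad\mathcal U=\operatorname{span}\{v_i:i\in\mathcal I\cup\{0\}\}.$$

Then $\tilde{\mathcal K}\subset\tilde{\mathcal U}$, and the projector onto $\tilde{\mathcal U}$ converges to that onto $\mathcal U$. Every limit point $w$ of minimizers in (2.3) for $\tilde C$ is therefore a unit vector in $\mathcal U$ with $e^Tw=0$. For such a vector,

$$\|Dw\|^2\ge\delta^2\|\Pi w\|^2+d(\sigma_p,s_0)^2\|w-\Pi w\|^2.$$

Hence $\liminf\tilde\delta\ge\min\{\delta,d(\sigma_p,s_0)\}$, as required.

*Lower bounds.* Let $w=\sum w_iv_i\in\mathcal U$ be a unit vector with $e^Tw=0$. Define the skew-symmetric matrices

$$Y=\sum_{i\in\mathcal I}w_i(v_iv_0^T-v_0v_i^T),\qquad X=\sum_{i\in\mathcal I}\phi_iw_i(u_iu_0^T-u_0u_i^T),\qquad\phi_i=\frac{2s_is_0}{s_i^2+s_0^2}.$$

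The matrix $C(t)=\exp(tX)\,C\exp(-tY)$ has singular values $s_i$ and right singular vectors $\exp(tY)v_i$. Moreover,

$$\|C'(0)\|_F^2=\sum_{i\in\mathcal I}w_i^2\big[(\phi_is_0-s_i)^2+(s_0-\phi_is_i)^2\big]=\sum_{i\in\mathcal I}w_i^2d_i^2=\|Dw\|^2.$$

If $k\ge1$, take for $w$ a minimizer in (2.3). The vectors $v_i$ with $i>k$ stay fixed, so $C(t)\in\mathcal C\cap\mathcal T$ for small $t$.

If $d(\sigma_p,s_0)<\delta$, then $\sigma_p$ is not active, and we may instead take $w=v_i$ with $s_i=\sigma_p$. The vectors $v_j$ with $j>k$ and $s_j\le s_0$ stay fixed, so $C(t)\in\mathcal T$ for small $t$.

For either choice,

$$z(t)=\frac{\exp(tY)v_0}{e^T\exp(tY)v_0}=z+t\rho w+\mathcal O(t^2).$$

The quotient in Definition 4.1 tends to $\rho/(\lambda\|Dw\|)$. This completes (a) and (b).

*Part (c).* Under the Golub–Van Loan condition, $\mathcal T$ is a neighborhood of $C$. If the condition fails, there is an index $i>k$ with $s_i\le s_0$.

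If $s_i<s_0$, rotate the right singular vectors $v_0$ and $v_i$ in their plane through a small angle $t\ne0$. Then $s_i$ becomes the smallest active value, and $\tilde\rho=\rho/|\sin t|$.

If $s_i=s_0$, take $E=\frac t2(u_0+u_i)(v_0+v_i)^T$ with small $t>0$. Then $\tilde v_0=(v_0-v_i)/\sqrt2$ and $\tilde\rho=\sqrt2\rho$. In neither case does $\tilde x$ tend to $x$. □

Perturbations in $\mathcal C$ may move the space $\mathcal K$ and change the data outside the core. Part (a) shows that the worst case is nevertheless attained inside the core, however close the remaining singular values are to $s_0$.

Under the hypotheses of (1.2), parts (b) and (c) give $\kappa\le\|M+N\|_2$. In particular, any two problems satisfying those hypotheses obey

$$\|\Delta_x\|\le\sqrt2\max\{\|M+N\|_2,\|\tilde M+\tilde N\|_2\}\,\|E\|_F,$$

even if the segment joining their data contains problems without a solution.

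## 5 Componentwise condition numbers

We now restrict the mixed and componentwise condition numbers of [4, 22] to the class $\mathcal C$. In this section we assume that $Ax=b$ is inconsistent, that is, $s_0>0$.

**Definition 5.1** Let

$$\mu=\limsup_{\epsilon\to0}\ \sup\frac{\|\Delta_x\|_\infty}{\epsilon\|x\|_\infty},\qquad\nu=\limsup_{\epsilon\to0}\ \sup\ \max_l\frac{|(\Delta_x)_l|}{\epsilon|x_l|},$$

where the suprema are over $C+E\in\mathcal C$ with $|E|\le\epsilon|C|$. We assume $x\ne0$ for $\mu$, and that $x$ has no zero entry for $\nu$.

For $1\le l\le n$, let $\mathcal J_l$ be the set of matrices $C(Y+Y^T)$ with

$$Y=hz^T+\sum_{i>k}h_iv_i^T,\qquad h=\sum_{j=1}^k\frac{v_j^T(e_l-z_le)}{s_j^2-s_0^2}\,v_j,$$

where each $h_i\in\mathcal K$ ranges over the solutions of

$$(s_i^2I-G)h_i-(e_l^Tv_i)z\in\operatorname{span}\{e\}.\tag{5.1}$$

No eigenvector of $G$ in $\mathcal K$ is orthogonal to $e$. So $G-s_i^2I$ maps $\mathcal K\cap e^\perp$ injectively into $\mathcal K$. By taking adjoints, the solutions of (5.1) form a line. Thus

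$$\chi_l=\min_{J\in\mathcal J_l}\langle|J|,|C|\rangle$$

is the value of a linear $\ell_1$ fitting problem with $n-k$ unknowns. For $k=n$ no minimization is needed.

**Theorem 5.1** *If $s_0>0$, the condition numbers of Definition 5.1 satisfy*

$$\mu\le\frac{\max_l\chi_l}{\lambda\|x\|_\infty},\qquad\nu\le\max_l\frac{\chi_l}{\lambda|x_l|}.$$

*Both are equalities if $C$ has no zero entry or if $k=n$.*

*Proof* We use the graph representation of a nearby invariant subspace [16]. As $\tilde C\to C$ in $\mathcal C$, the proof of Theorem 4.1 gives $\tilde\Pi\to\Pi$. Since $e\in\tilde{\mathcal K}$, the space $\tilde{\mathcal K}$ is the range of $\Pi+Z$, where

$$Z=\sum_{i>k}v_i\zeta_i^T,\qquad\zeta_i\in\mathcal K\cap e^\perp,\qquad\zeta_i\to0.$$

Its orthogonal complement is spanned by the vectors $v_i-\zeta_i$. Invariance under $\tilde G$ is therefore equivalent to

$$(\Pi+Z^T)\tilde G(v_i-\zeta_i)=0,\qquad i>k.\tag{5.2}$$

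With $\Gamma=C^TE+E^TC$, the linearization of (5.2) is

$$(G-s_i^2I)\zeta_i=\Pi\Gamma v_i,\qquad i>k.\tag{5.3}$$

By the injectivity noted above, $\zeta_i=\mathcal O(\|E\|_F)$, and (5.3) holds up to $\mathcal O(\|E\|_F^2)$.

Theorem 4.1(a) gives $\Delta_z:=\tilde z-z=\mathcal O(\|E\|_F)$. Multiplying $\tilde G\tilde z=\tilde s_0^2\tilde z$ by $z^T$ shows that $\tilde s_0^2-s_0^2=\mathcal O(\|E\|_F)$. Multiplying it by $v_j^T$, and using $(v_i-\zeta_i)^T\tilde z=0$, we find up to second order terms that

$$v_j^T\Delta_z=-\frac{v_j^T\Gamma z}{s_j^2-s_0^2}\quad(1\le j\le k),\qquad v_i^T\Delta_z=\zeta_i^Tz\quad(i>k).$$

Now $\lambda(\Delta_x)_l=-(e_l-z_le)^T\Delta_z$, and $e_l-z_le$ is orthogonal to $v_0$. Expanding in the basis $\{v_i\}$ and using (5.1) and (5.3), we get for each fixed $J\in\mathcal J_l$

$$\lambda(\Delta_x)_l=h^T\Gamma z+\sum_{i>k}h_i^T\Gamma v_i+\mathcal O(\|E\|_F^2)=\langle J,E\rangle+\mathcal O(\|E\|_F^2).\tag{5.4}$$

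Choosing a minimizing $J$ proves the upper bounds.

Let $\mathcal L$ be the space of all $E$ for which (5.3) is solvable. Solvability means that each $\Pi\Gamma v_i$ is orthogonal to the direction of the line (5.1). Hence $\mathcal J_l$ is a translate of $\mathcal L^\perp$. By linear programming duality, there is $E_l\in\mathcal L$ with $|E_l|\le|C|$ and $\langle J,E_l\rangle=\chi_l$ for all $J\in\mathcal J_l$.

The equations (5.2) take values in $\mathcal K^{n-k}$, and their derivative with respect to $E$ is onto. Indeed, $E=C\sum_{i>k}\psi_iv_i^T$ with $\psi_i\in\mathcal K$ gives $\Pi\Gamma v_i=G\psi_i$, and $G$ is invertible on $\mathcal K$ since $s_0>0$. The implicit function theorem now provides a curve of solutions of (5.2) with

$$\tilde C=C+tE_l+\mathcal O(t^2).$$

Along this curve $e$ lies in an invariant subspace of dimension $k+1$, so $\tilde k\le k$. Since $\tilde k\ge k$ near $C$, the curve lies in $\mathcal C$. If $C$ has no zero entry, then $|\tilde C-C|\le(t+\mathcal O(t^2))|C|$ for $t>0$. If $k=n$, the line $C+tE_l$ has the same property. In either case (5.4) shows that the bounds are attained. □

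## 6 Examples

Both examples are evaluated analytically. They use the fact that for $k=1$, (2.4) gives $\delta=\alpha_0d_1$ and hence $\lambda\kappa=\rho^2/d_1$.

**Example 1** We show that $\sqrt2$ is optimal in (3.1). For $L>1$ let

$$C=\begin{bmatrix}0&1&L^2\\0&L&0\\0&0&0\end{bmatrix},\qquad\tilde C=\begin{bmatrix}1&1&L^2\\0&L&0\\0&0&0\end{bmatrix},\qquad\|E\|_F=1.$$

For $C$ we have $\mathcal K=\operatorname{span}\{e_2,e_3\}$, $s_0s_1=L^3$ and $s_1\ge L^2$. So $s_0\le L$ and $d_1\ge L^2-L$. The last row of $Gz=s_0^2z$ gives $\lambda x=(0,\ L^2-s_0^2/L^2)^T$. Hence

$$\lambda\kappa\le\frac{1+L^4}{L^2-L}.$$

For $\tilde C$ we have $\tilde s_0=0$ and $\lambda\tilde x=(L^2,0)^T$. Since $\|\tilde Dw\|=\|\tilde Cw\|$, it follows that $\tilde\delta\ge1/\|\tilde A^\dagger\|_F=(1+2/L^2)^{-1/2}$. Hence

$$\lambda\tilde\kappa\le\sqrt{(1+L^4)(1+2/L^2)}.$$

Thus $\lambda\omega\le L^2(1+o(1))$ as $L\to\infty$, whereas $\lambda\|\Delta_x\|\ge\sqrt2(L^2-1)$. No constant below $\sqrt2$ is possible. Adding zero columns to $A$ and $\tilde A$, and zero rows to both problems, extends the example to all $m>n\ge2$.

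**Example 2** Let $\lambda=1$, $0\le\tau<3$, and

$$C=\begin{bmatrix}\tau&0&0\\0&2&1\\0&1&2\end{bmatrix}.$$

For every $\tau$ the active values are $1$ and $3$, the solution is $x=(0,1)^T$, and $\kappa=\sqrt{10}/4$. Table 1 lists the values given by Theorem 4.1, with

$$\kappa_\tau=\max\Big\{\frac{\sqrt{10}}4,\ \frac{\sqrt{2(\tau^2+1)}}{\tau^2-1}\Big\}.$$

**Table 1** Absolute normwise condition numbers in Example 2

| Range | Solutions of (1.1) | Unrestricted | $\operatorname{cond}(\mathcal T)$ | $\operatorname{cond}(\mathcal C)$ |
|---|---|---|---|---|
| $1<\tau<3$ | one | $\kappa_\tau$ | $\kappa_\tau$ | $\sqrt{10}/4$ |
| $\tau=1$ | infinitely many | $\infty$ | $\sqrt{10}/4$ | $\sqrt{10}/4$ |
| $0\le\tau<1$ | none | $\infty$ | $\sqrt{10}/4$ | $\sqrt{10}/4$ |

The estimate (1.2) covers only the first row, where its coefficient $\kappa_\tau$ grows like $1/(\tau-1)$ as $\tau\downarrow1$. The core condition number is constant throughout.

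## 7 Concluding remarks

We have proved a perturbation bound for the STLS solution that holds for all real data and all perturbations, has no remainder term, and has the optimal constant $\sqrt2$ for $n\ge2$. It says that the solution is Lipschitz continuous with constant $\sqrt2K$ on the whole set $\{C:\kappa\le K\}$, across changes of rank, multiplicity and core dimension. It also leads to exact normwise condition numbers under perturbations that preserve the core dimension or the type. Setting $\lambda=1$ gives the corresponding TLS results.

For sparse data with $k<n$, Theorem 5.1 provides only upper bounds. We leave open the exact componentwise values in that case, as well as the extension of Theorem 3.1 to several right-hand sides.
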